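# A Short Proof of Finite Sample Identification for Partially Observed Bilinear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sattar, Jedra, Fazel and Dean showed that least squares learns the Markov-like parameters of a uniformly stable, partially observed bilinear system from one trajectory driven by inputs on a sphere. We give a short, self-contained proof of their theorem. It rests on two facts. First, the input features are isotropic and have constant length, so excitation follows without any fourth moment computation. Second, the whole regression residual satisfies one exponential inequality, so noise and truncation bias need no separate tail bounds. The proof also gives more. With $d$ features, $m$ outputs, history length $L$ and $N$ samples, the error is of order $\sqrt{(d+m+\log(1/\delta))/N}$ once $N\gtrsim Ld\log(d/\delta)$. This improves the original error bound by a factor of at least $\sqrt{Ld}$.

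## 1 Introduction

In a bilinear dynamical system (BLDS), the input multiplies the state as well as adding to it. If the state is hidden, one can regress the output on products of the most recent inputs. The coefficients of this regression are the *Markov-like parameters*. They play the role that Markov parameters play in the realization theory of linear systems [HK66].

Finite sample guarantees came first for partially observed linear systems [OO19, SBR19]. They were followed by guarantees for fully observed bilinear systems [SOO22] and for linear dynamics with bilinear observations [SJD24]. Sattar, Jedra, Fazel and Dean [SJFD25, Theorem 1] then treated partially observed BLDS. Their proof bounds three terms separately: excitation, a noise multiplier process, and a truncation bias. Each has its own covering argument. The excitation bound also needs a long case analysis of the fourth moments of the features.

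The most recent treatment we know is the tutorial [SJS+26, Theorem 5.3], which also has three terms. It uses hypercontractivity and a one-sided Bernstein inequality for excitation (Appendices A.1 and A.4 there). It uses a martingale bound for the bias (B.1) and a self-normalized bound for the noise (C.1). We therefore ask:

> *Does the guarantee follow from second moments of the features and a single bound on the residual?*

**Contributions:** We show that it does.

- **Excitation from second moments:** For inputs on a sphere, the feature vector has deterministic length. A trace exponential then controls both ends of the spectrum of the Gram matrix (Theorem 2). This step uses no hypercontractivity, Bernstein inequality or covering.
- **One inequality for the residual:** We unroll the dynamics to time zero and treat all sources of error together (Proposition 1). The noise needs neither blocking nor a self-normalized tail theorem. The whole proof has one covering argument.
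- **Sharper guarantees:** Theorem 1 has explicit constants and does not involve the state dimension. It implies the theorem of [SJFD25] as stated there (Corollary 1).

The individual techniques are known, and our contribution is the short route through them. The trace exponential argument is the matrix Chernoff method of Ahlswede and Winter [AW02]; see also [Tro12]. Cohen, Davenport and Leviatan [CDL13] applied that method to least squares with orthonormal features of bounded length. Splitting time into residue classes goes back to [Hoe63] and is used in [SJFD25]. Grouping the truncation bias by its oldest input is the idea behind [SJFD25, Proposition 2], and we apply it to the entire residual. Exponential inequalities with a random variance term are standard [PKL04], and [SMT+18] combines them with two-sided Gram bounds and a net. We prove every concentration bound that we use.

§2 fixes the model, §3 states the results, and §4 presents the two ingredients. Appendices A and B contain the proofs. Appendix C proves three classical facts for completeness.

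**Notations:** $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. The unit sphere of $\mathbb R^k$ is $\mathcal S^{k-1}$, the Kronecker product is $\otimes$, and the semidefinite order is $\preceq$. A random vector $w$ is $\sigma^2$-subgaussian if $\mathbb E e^{a^\top w}\le e^{\sigma^2\|a\|^2/2}$ for all $a$. Statement numbers and quantitative comparisons for [SJFD25] refer to its January 2025 arXiv version.

## 2 Preliminaries

### 2.1 Problem Formulation

The model is that of [SJFD25]. For $u\in\mathbb R^p$, put $u\circ A=A_0+\sum_{k=1}^p(u)_kA_k$. Starting at $x_0=0$, the state $x_t\in\mathbb R^n$ and output $y_t\in\mathbb R^m$ obey

$$
x_{t+1}=(u_t\circ A)x_t+Bu_t+w_t,\qquad y_t=Cx_t+Du_t+z_t. \tag{2.1}
$$

Each of $(w_t)$ and $(z_t)$ consists of independent, centered, $\sigma^2$-subgaussian vectors, where $\sigma>0$. The noise is independent of the inputs. The two noise sequences may depend on each other. We observe inputs and outputs up to time $T$.

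### 2.2 Input Choice & Stability

Throughout, the inputs $u_0,u_1,\dots$ are independent and uniform on $\sqrt p\,\mathcal S^{p-1}$. Hence $\mathbb Eu_t=0$, $\mathbb Eu_tu_t^\top=I_p$ and $\|u_t\|^2=p$.

**Assumption 1 (Stability).** For some $\kappa\ge1$ and $\rho\in(0,1)$, every product of $k$ matrices from $\{u\circ A:u\in\sqrt p\,\mathcal S^{p-1}\}$ has norm at most $\kappa\rho^k$, for all $k\geq 1$.

This is condition (ii) in the definition of uniform stability in [SJFD25], so their assumption implies ours with the same $\kappa$ and $\rho$.

For $0\le s<t$, let $\Phi_{t,s}=(u_{t-1}\circ A)\cdots(u_{s+1}\circ A)$, with $\Phi_{t,t-1}=I_n$. Then

$$
x_t=\sum_{0\le s<t}\Phi_{t,s}(Bu_s+w_s),\qquad \|\Phi_{t,s}\|\le\kappa\rho^{t-s-1}. \tag{2.2}
$$

## 3 Learning the Markov-like Parameters

Fix a history length $L\ge1$. Write $\bar u_t=[1\ \ u_t^\top]^\top$, with coordinates indexed by $0,\dots,p$. For $t\ge L$, the features and the parameter matrix are

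$$
\tilde u_t=\begin{bmatrix}u_t\\ u_{t-1}\\ \bar u_{t-1}\otimes u_{t-2}\\ \vdots\\ \bar u_{t-1}\otimes\cdots\otimes\bar u_{t-L+1}\otimes u_{t-L}\end{bmatrix}\in\mathbb R^d,
\qquad G=\begin{bmatrix}D&G_1&\cdots&G_L\end{bmatrix}.
$$

Here $d=(p+1)^L+p-1$. The block $G_\ell$ lists the matrices $CA_{i_1}\cdots A_{i_{\ell-1}}B$ for $i_1,\dots,i_{\ell-1}\in\{0,\dots,p\}$, in lexicographic order.

Multiplying out $\Phi_{t,s}$ shows that $G\tilde u_t=Du_t+\sum_{s=t-L}^{t-1}C\Phi_{t,s}Bu_s$. By (2.2), the residual $r_t=y_t-G\tilde u_t$ is therefore

$$
r_t=z_t+\sum_{0\le s<t}C\Phi_{t,s}w_s+\sum_{0\le s<t-L}C\Phi_{t,s}Bu_s. \tag{3.1}
$$

Set

$$
N=T-L+1,\qquad V=\sum_{t=L}^T\tilde u_t\tilde u_t^\top,\qquad S=\sum_{t=L}^Tr_t\tilde u_t^\top .
$$

The least squares estimator is $\hat G=\big(\sum_{t=L}^Ty_t\tilde u_t^\top\big)V^\dagger$. If $V$ is invertible, then $\hat G-G=SV^{-1}$. The system enters our bound through

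$$
h=\frac{\kappa\|C\|}{1-\rho},\qquad K=\sigma+h\sigma+h\rho^L\|B\|.
$$

**Theorem 1 (Learning Markov-like parameters).** *Let Assumption 1 hold, let $\delta\in(0,1)$, and suppose that*

$$
N\ge5(L+1)\,d\,\log\frac{4(L+1)d}{\delta}. \tag{3.2}
$$

*Then, with probability at least $1-\delta$,*

$$
\|\hat G-G\|\le30K\sqrt{\frac{d+m+\log(1/\delta)}{N}}. \tag{3.3}
$$

Weakening this statement gives the original theorem, with both of its unspecified constants made explicit.

**Corollary 1 (Theorem 1 of [SJFD25]).** *Let Assumption 1 hold, let $\delta\in(0,1)$, and put $q=(p+1)^{L+1}$. Suppose that*

$$
T-L\ge15\,L(L+1)\Big(\frac{3p}{p+2}\Big)^{L+1}\Big(\log\frac{L+1}{\delta}+q\log\frac q\delta\Big). \tag{3.4}
$$

*Then, with probability at least $1-\delta$,*

$$
\|\hat G-G\|\le\frac{c_0(\kappa^2\rho^L+\kappa)}{1-\rho}\sqrt{\frac{Lp^2q\,\big(\log(eL/\delta)+m+nL+q\big)}{T-L}}, \tag{3.5}
$$

*where $c_0=30\big(\sigma+\sigma\|C\|+\|B\|\|C\|\big)$.*

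The bound (3.3) is smaller than (3.5) by a factor of at least $\sqrt{Lp^2q}$. We also note that the excitation theorem of [SJFD25] requires $3^{L+1}$ where (3.4) has $(3p/(p+2))^{L+1}$. Corollary 1 confirms the smaller threshold, which is the one in their main theorem.

**Remark 1 (Sharpness).** Take $C=0$ and $z_t\sim\mathcal N(0,\sigma^2I_m)$, so that $K=\sigma$. Condition on inputs for which the event $\mathcal E$ of Theorem 2 below holds. Then $\hat G-G$ is distributed as $\sigma ZV^{-1/2}$, where $Z$ is an $m\times d$ standard Gaussian matrix. The norm of this matrix is at least $\sigma\|Z\|/\sqrt{2N}$, which is of order $\sigma\sqrt{(d+m)/N}$. So the dependence of (3.3) on $d$, $m$ and $N$ cannot be improved for this estimator.

## 4 Sample Complexity Analysis

When $V$ is invertible, the error is bounded by a product of two terms:

$$
\|\hat G-G\|\le\underbrace{\|V^{-1}\|}_{\text{Excitation}}\ \cdot\ \underbrace{\|S\|}_{\text{Residual}}. \tag{4.1}
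$$

We state one result for each. Appendix B.1 combines them.

### 4.1 Persistence of Excitation

Apart from their finite memory, we need only the following two properties of the features.

**Lemma 1 (Isotropy and constant length).** *For all $t\ge L$, we have $\mathbb E\tilde u_t\tilde u_t^\top=I_d$ and $\|\tilde u_t\|^2=d$.*

Thus $V/d$ is a sum of rank-one orthogonal projections, each with mean $I_d/d$. Adding an independent projection of this kind increases an expected trace exponential by at most an explicit factor. This leads to the next result, proved in Appendix A.

**Theorem 2 (Two-sided persistence of excitation).** *Under (3.2), the event*

$$
\mathcal E=\Big\{\tfrac N3I_d\preceq V\preceq2NI_d\Big\}
$$

*has probability at least $1-\delta/2$.*

### 4.2 Analysis of the Residual

By (3.1), an input $u_s$ enters $r_t$ through $B$ only if $s<t-L$. It is then older than every input in $\tilde u_t$ and in $\Phi_{t,s}$. We can therefore integrate out the noise first and then the inputs, oldest first. Stability bounds the accumulated variance by a quadratic form in $V$.

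**Proposition 1.** *Under Assumption 1, for all $\theta\in\mathbb R^d$ and $\lambda\in\mathcal S^{m-1}$,*

$$
\mathbb E\exp\big(\lambda^\top S\theta-K^2\,\theta^\top V\theta\big)\le1 .
$$

The proof is in Appendix B.2. The upper bound in $\mathcal E$ turns this inequality into a Gaussian tail for $S$. The lower bound in $\mathcal E$ controls $V^{-1}$.

## 5 Conclusion and Future Direction

The guarantee of [SJFD25] follows, in a sharper form, from a trace exponential bound on the Gram matrix and one exponential inequality for the residual. Our excitation argument uses the fixed length of the inputs, which is a hypothesis of their main theorem. It does not recover their separate excitation result for heavy-tailed inputs [SJFD25, Theorem 2]. It would be interesting to find an equally short argument in that setting, and to decide whether the factor $L+1$ in front of (3.2) is needed.

## A Proofs for Persistence of Excitation

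### A.1 Proof of Lemma 1

The vectors $\bar u_s$ are independent and satisfy $\mathbb E\bar u_s\bar u_s^\top=I_{p+1}$. So the second moment matrix of $\bar u_t\otimes\bar u_{t-1}\otimes\cdots\otimes\bar u_{t-L}$ is the identity. Index the coordinates of this product by $(i_0,\dots,i_L)$.

The vector $\tilde u_t$ is a selection of distinct coordinates of the product. Its block $u_t$ consists of those for which only $i_0$ is nonzero. For $\ell\ge1$, its block ending in $u_{t-\ell}$ consists of those with $i_0=0$ whose last nonzero index is $i_\ell$. Hence $\mathbb E\tilde u_t\tilde u_t^\top=I_d$.

Norms multiply under $\otimes$, so $\|\tilde u_t\|^2=p+\sum_{\ell=1}^Lp(p+1)^{\ell-1}=d$. ∎

### A.2 Proof of Theorem 2

Let $v_t=\tilde u_t/\sqrt d$. By Lemma 1, this is a unit vector with $\mathbb Ev_tv_t^\top=I_d/d$. Let $a\in\mathbb R$, and let $H$ be a bounded random symmetric matrix independent of $v_t$. The rank-one Golden–Thompson inequality (Lemma 2) gives

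$$
\mathbb E\operatorname{tr}e^{H+av_tv_t^\top}\le\mathbb E\operatorname{tr}e^H+(e^a-1)\,\mathbb E\,v_t^\top e^Hv_t=\Big(1+\frac{e^a-1}{d}\Big)\mathbb E\operatorname{tr}e^H. \tag{A.1}
$$

Split $\{L,\dots,T\}$ into its residue classes modulo $L+1$. Fix a class $J$, and put $k=|J|$ and $V_J=\sum_{t\in J}\tilde u_t\tilde u_t^\top$. The vectors $v_t$ with $t\in J$ use disjoint sets of inputs, so they are independent. Applying (A.1) $k$ times yields

$$
\mathbb E\operatorname{tr}e^{aV_J/d}\le d\,e^{(e^a-1)k/d}.
$$

The trace is at least $e^{a\mu/d}$ for each eigenvalue $\mu$ of $V_J$. Markov's inequality with $a=1$ and with $a=-1$ therefore gives

$$
\mathbb P\big(\lambda_{\max}(V_J)>2k\big)\le d\,e^{(e-3)k/d},\qquad
\mathbb P\big(\lambda_{\min}(V_J)<k/3\big)\le d\,e^{(1/e-2/3)k/d}.
$$

Both bounds are at most $d\,e^{-k/(4d)}$. By (3.2),

$$
k\ge \frac{N}{L+1}-1\ge4d\log\frac{4(L+1)d}{\delta},
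$$

so each is at most $\delta/(4(L+1))$. Thus, with probability at least $1-\delta/2$, all $L+1$ classes satisfy $\frac{|J|}3I_d\preceq V_J\preceq2|J|I_d$. Summing over the classes gives $\mathcal E$. ∎

## B Proofs of the Main Results

### B.1 Proof of Theorem 1

Let $\Lambda=d+m+\log(1/\delta)$, $\xi=5K\sqrt{N\Lambda}$ and $\eta=\xi/(4K^2N)$. Fix unit vectors $\theta\in\mathbb R^d$ and $\lambda\in\mathbb R^m$. If $\mathcal E$ holds and $\lambda^\top S\theta>\xi$, then

$$
\eta\,\lambda^\top S\theta-K^2\eta^2\,\theta^\top V\theta>\eta\xi-2K^2\eta^2N=\frac{\xi^2}{8K^2N}\ge3\Lambda .
$$

Proposition 1 applied to $\eta\theta$, together with Markov's inequality, gives

$$
\mathbb P\big(\mathcal E\cap\{\lambda^\top S\theta>\xi\}\big)\le e^{-3\Lambda}.
$$

A union bound over the pairs $(\lambda,\theta)$ supplied by Lemma 4 yields

$$
\mathbb P\big(\mathcal E\cap\{\|S\|>2\xi\}\big)\le9^{d+m}e^{-3\Lambda}=(9/e^3)^{d+m}\delta^3\le\delta/2 .
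$$

By Theorem 2, with probability at least $1-\delta$ both $\mathcal E$ and $\|S\|\le2\xi$ hold. Then (4.1) gives $\|\hat G-G\|\le6\xi/N=30K\sqrt{\Lambda/N}$. ∎

### B.2 Proof of Proposition 1

Put $\alpha_t=\tilde u_t^\top\theta$ for $L\le t\le T$, and $\alpha_t=0$ otherwise. Let $Q=\sum_t\alpha_t^2=\theta^\top V\theta$. All time indices below lie in $\{0,\dots,T\}$. Substituting (3.1) and exchanging sums gives

$$
\lambda^\top S\theta=\sum_s\alpha_s\lambda^\top z_s+\sum_sb_s^\top w_s+\sum_sc_s^\top u_s, \tag{B.1}
$$

where

$$
b_s^\top=\sum_{t>s}\alpha_t\lambda^\top C\Phi_{t,s},\qquad c_s^\top=\sum_{t>s+L}\alpha_t\lambda^\top C\Phi_{t,s}B .
$$

All coefficients are functions of the inputs. Moreover, $c_s$ depends only on $u_{s+1},\dots,u_T$, because $\alpha_t$ involves only $u_{t-L},\dots,u_t$ and $\Phi_{t,s}$ involves only $u_{s+1},\dots,u_{t-1}$.

**Step 1) Bounding the coefficients.** By (2.2) and the Cauchy–Schwarz inequality,

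$$
\sum_s\|b_s\|^2\le\kappa^2\|C\|^2\sum_s\Big(\sum_{t>s}\rho^{t-s-1}|\alpha_t|\Big)^2\le\frac{\kappa^2\|C\|^2}{1-\rho}\sum_t\alpha_t^2\sum_{s<t}\rho^{t-s-1}\le h^2Q .
$$

For $c_s$, both geometric series start at $\rho^L$. The same computation gives $\sum_s\|c_s\|^2\le h^2\rho^{2L}\|B\|^2Q$.

**Step 2) Integrating out the noise.** Call the first two sums in (B.1) $X$ and $Y$, and write $u=(u_0,\dots,u_T)$. Given $u$, each of $X$ and $Y$ is a sum of independent subgaussian variables. Hence

$$
\mathbb E[e^{X+Y}\mid u]\le\mathbb E[e^{2X}\mid u]^{1/2}\,\mathbb E[e^{2Y}\mid u]^{1/2}\le e^{\sigma^2Q+\sigma^2h^2Q}.
$$

Since $K^2\ge\sigma^2+\sigma^2h^2+h^2\rho^{2L}\|B\|^2$, Step 1 now gives

$$
\mathbb E\exp\big(\lambda^\top S\theta-K^2Q\big)\le\mathbb E\prod_{s=0}^T\exp\Big(c_s^\top u_s-\tfrac12\|c_s\|^2\Big). \tag{B.2}
$$

**Step 3) Integrating out the inputs.** No $c_s$ depends on $u_0$, so $u_0$ occurs only in the factor $s=0$. By Lemma 3, the mean of that factor over $u_0$ is at most $1$, and we may delete it. In the remaining product, $u_1$ occurs only in the factor $s=1$, and $c_1$ does not depend on it. We delete that factor in the same way. Continuing up to $u_T$ shows that the right side of (B.2) is at most $1$. ∎

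### B.3 Proof of Corollary 1

Each of $4$, $L+1$ and $d$ is at most $q$. So the right side of (3.2) is at most $15(L+1)q\log(q/\delta)$. Since $L\ge1$ and $3p/(p+2)\ge1$, condition (3.4) implies (3.2).

Next, $\kappa/(1-\rho)\ge1$ gives $30K\le c_0\kappa/(1-\rho)$. We also have $N\ge T-L$ and

$$
d+m+\log(1/\delta)\le\log(eL/\delta)+m+nL+q .
$$

Thus (3.3) implies (3.5), even without the factor $Lp^2q\ge1$ under the square root. ∎

## C Miscellaneous Lemmas

The first lemma is the rank-one case of the Golden–Thompson inequality [Gol65, Tho65]. The other two are standard; see [Ver18] for background.

**Lemma 2.** *For a symmetric matrix $H$, a unit vector $v$ and $a\in\mathbb R$,*

$$
\operatorname{tr}e^{H+avv^\top}\le\operatorname{tr}e^H+(e^a-1)\,v^\top e^Hv .
$$

*Proof.* Let $M=H+avv^\top$ and $f(a)=\operatorname{tr}e^M$. Duhamel's formula $\frac{d}{da}e^M=\int_0^1e^{\tau M}vv^\top e^{(1-\tau)M}\,d\tau$ gives

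$$
f'(a)=v^\top e^Mv,\qquad f''(a)=\int_0^1(v^\top e^{\tau M}v)(v^\top e^{(1-\tau)M}v)\,d\tau .
$$

Jensen's inequality in an eigenbasis of $M$ shows that $v^\top e^{\tau M}v\le(v^\top e^Mv)^\tau$ for $\tau\in[0,1]$. Hence $f''\le f'$, so $e^{-a}f'(a)$ is nonincreasing. The function $f(a)-e^af'(0)$ is therefore nondecreasing for $a\le0$ and nonincreasing for $a\ge0$. Its maximum is at $a=0$, which is the claim. ∎

**Lemma 3.** *If $u$ is uniform on $\sqrt p\,\mathcal S^{p-1}$, then $\mathbb Ee^{c^\top u}\le e^{\|c\|^2/2}$ for all $c\in\mathbb R^p$.*

*Proof.* A standard Gaussian vector can be written as $Ru$, where $R\ge0$ is independent of $u$ and $\mathbb ER^2=1$. The power series of $\cosh$ shows that $\cosh(R\,c^\top u)$ is convex in $R^2$. By symmetry and Jensen's inequality,

$$
\mathbb Ee^{c^\top u}=\mathbb E\cosh(c^\top u)\le\mathbb E\cosh(R\,c^\top u)=e^{\|c\|^2/2}. \qquad ∎
$$

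**Lemma 4.** *There is a set $\mathcal P\subset\mathcal S^{m-1}\times\mathcal S^{d-1}$ of at most $9^{d+m}$ pairs such that $\|W\|\le2\max_{(\lambda,\theta)\in\mathcal P}\lambda^\top W\theta$ for every $W\in\mathbb R^{m\times d}$.*

*Proof.* A maximal $1/4$-separated subset of $\mathcal S^{k-1}$ is a $1/4$-net. It has at most $9^k$ points, because the open balls of radius $1/8$ around them are disjoint and lie in a ball of radius $9/8$. Let $\mathcal P$ be the product of such nets for $k=m$ and $k=d$. Choose unit vectors with $\lambda^\top W\theta=\|W\|$. Replacing both by their nearest net points lowers this value by at most $\|W\|/2$. ∎
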